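# Instability of bounded-depth Steiner trees on random complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum weight Steiner tree of depth at most $D$ on the complete graph with independent uniform weights and a fixed fraction $\alpha\in(0,1]$ of terminals. On $N$ vertices its weight has order $r\asymp N^{1/(2^D-1)}$. We prove that, for every fixed $D\ge2$, the optimum is not essentially unique on the scale $1/r$. Every sequence of sizes has a subsequence along which, with probability bounded away from zero, edges of total weight at least a constant can be exchanged at extra cost $o(1/r)$. This follows from a dichotomy, valid for $2\le D\le\log_2\log N-C(\alpha)$: with probability bounded away from zero, either large rearrangements of negligible cost exist, or the optimum is chaotic under small changes of the weights. The stable replica symmetric picture of random matchings therefore fails here, even for spanning trees. The results concern the optimal tree and do not contradict the leading-order cavity prediction for its weight.

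---

The Steiner problem asks for the lightest tree joining a given set of terminals in a weighted graph. A bound $D$ on the depth from a root makes it NP-hard even when $D=2$ and every vertex is a terminal.

Bayati, Borgs, Braunstein, Chayes, Ramezanpour and Zecchina [1] used depth variables to bring this problem within reach of the cavity method. They conjectured that the method is exact at finite $D$, by analogy with random matchings. They also reported that failures of their iteration to converge did not seem to come from replica symmetry breaking. For matchings, Aldous [2] proved both the predicted cost and *asymptotic essential uniqueness*: nearly optimal solutions are close to the optimal one. The latter property is the geometric content of replica symmetry at zero temperature.

Here we show that this geometric picture fails on the complete graph, at every fixed depth $D\ge 2$ and every positive fraction of terminals. The source of the instability is the layer of vertices just above the leaves. A perturbation of the cavity field of one nearly dispensable vertex of this layer is passed on, on average, to two others.

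The closest rigorous work is by Angel, Flaxman and Wilson [3]. They found the leading-order weight below the depth $\log_2\log N$ and proved that a greedy tree attains it. Our effect lies beyond that order. The cost of moving a distance $d$ away from an optimum has been predicted to follow a power law [4]. The exponent is $2$ for lattice and Euclidean spanning trees, and it is expected to be $3$ for matchings and unconstrained Steiner trees [5]. Replica symmetry breaking in a related facility location model was predicted, without proof, in [6].

The mechanism is the instability of de Almeida and Thouless [7], and comparing two copies of the cavity recursion is the idea behind bivariate uniqueness [8]. For the Sherrington–Kirkpatrick model the instability was made rigorous by interpolation [9]. We argue by contradiction instead. We assume that the optimal tree is stable, deduce that the cavity recursion holds on the finite graph, and show that the recursion amplifies perturbations. The passage from chaos to distant near-optima follows an idea of Chatterjee [10].

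***The model.*** Let $G$ be the complete graph on a root $o$ and a set $V$ of $N$ other vertices, with independent weights $c_f$ uniform on $[0,1]$. Fix $\alpha\in(0,1]$ and a set $T\subset V$ of $K=\lceil\alpha N\rceil$ terminals. A *tree* always contains $o$ and $T$ and has depth at most $D\ge2$. Write $w(\tau)$ for its weight, $W(G)$ for the minimum, and $\tau(G)$ for the almost surely unique minimizer. The *excess* of $\tau$ is $w(\tau)-W(G)$.

The scales of the problem are
$$
z=\Big(\frac{2NK}{4^D}\Big)^{1/(2^D-1)},\quad \theta=\frac{2z}{N},\quad r=\sqrt{K\theta},\quad \ell=\frac Kr,\quad u=\frac1\ell .\tag{1}
$$
Thus $\theta=ru=Ku^2$ and $r\asymp N^{1/(2^D-1)}$. Also $r\theta\le1$ when $z\ge1$. Call the vertices of depth less than $D$ *hubs*. The optimum has about $\ell$ hubs, with about $r$ leaves per hub. Leaf edges have weight of order $u$, and the edges above most hubs have weight of order $\theta$.

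We measure the distance between trees by
$$
d(\tau,\tilde\tau)=\sum_{f\in\tau\triangle\tilde\tau}\min(c_f,\theta).
$$
Trees at distance $d$ differ in at least $d/\theta$ edges, of total weight at least $d$.

The natural excess at distance of order one is $1/r$. Indeed, the edges whose weight is within a factor $1\pm x$ of the value at which they enter or leave the optimum have expected total weight $O(xr)$. If these margins added up, as they do for unconstrained spanning trees [5], reaching distance $d$ would cost at least of order $d^2/r$. Our first theorem rules out this law and every other power law.

**Theorem 1.** *There is $\eta=\eta(\alpha)>0$ such that the following hold for every fixed $D\ge2$.*

*(a) Every sequence $N\to\infty$ has a subsequence along which, for some $\delta>0$, with probability at least $\eta/2$ there is a tree with $d(\tau,\tau(G))\ge\delta$ and excess $o(1/r)$.*

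*(b) For all $m,C\ge1$ there is $\delta>0$ such that, for all large $N$, with probability at least $\eta/2$ there is a tree with $d=d(\tau,\tau(G))\ge\delta$ and excess at most $\min(d,1)^m/(Cr)$.*

The second theorem allows $D$ to grow. Given $\epsilon>0$, put $h=\epsilon u$. A *slot* is an interval $[kh,(k+1)h)$, with $k$ an integer, contained in $[\theta/2,1]$. Obtain $G'$ from $G$ by independently redrawing each weight that lies in a slot, uniformly in that slot. Then $G'$ has the law of $G$, and each weight changes by a relative amount at most $2\epsilon/r$.

**Theorem 2.** *There are $\eta>0$ and a function $\beta(r)$ tending to $0$ as $r\to\infty$, depending only on $\alpha$, with the following property. If $r\ge1/\eta$ and $\theta/\eta\le\epsilon\le\eta$, then at least one of these events has probability at least $\eta$:*

*(i) some tree of excess at most $\beta(r)\theta$ has $d(\tau,\tau(G))\ge\eta\epsilon$;*

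*(ii) $d(\tau(G),\tau(G'))\ge\eta$.*

*Moreover, with weights measured in $G$,*
$$
\mathbb E\,[w(\tau(G'))-W(G)]\le3\epsilon^2/r.\tag{2}
$$

The condition on $r$ holds for $2\le D\le\log_2\log N-C(\alpha)$. If $D$ is a large constant below $\log_2\log N$, then $r$ is bounded and both alternatives are extensive for fixed $\epsilon$. In (i), $\Omega(N)$ edges can be exchanged at total cost $O(1/N)$. In (ii), moving each weight by $O(\epsilon/N)$ changes $\Omega(N)$ edges, with a constant independent of $\epsilon$.

*Proof of Theorem 1 from Theorem 2.* In case (i) the excess is at most $\beta(r)/r=o(1/r)$. By (2), the excess of $\tau(G')$ is at most $\epsilon/r$ with probability at least $1-3\epsilon$.

For (a), if (i) has probability at least $\eta$ infinitely often for some fixed $\epsilon$, take $\delta=\eta\epsilon$. Otherwise (ii) applies along a subsequence with $\epsilon\to0$, and we take $\delta=\eta$. For (b), take $\epsilon=\eta^m/(6C)$ and $\delta=\eta\epsilon$. ∎

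From now on $(N,D)$ runs through an arbitrary sequence with $r\to\infty$. We write "whp" for probability tending to one and $o_P$ for convergence in probability. The letter $\omega$ denotes a deterministic quantity tending to zero sufficiently slowly.

***Shape of near-optimal trees.*** Let $A(\tau)$ be the set of hubs and $U(\tau)$ the set of vertices of depth at most $D-2$. For a graph $F$, abbreviate $A(\tau(F))$ and $U(\tau(F))$ to $A(F)$ and $U(F)$. Put $m_a(S)=\min_{j\in S}c_{aj}$, with $c_{aa}=0$, and let $\ell'=\ell/(N\theta)$. The first lemma is a stability version of the level-by-level estimates of [3].

**Lemma 1.** *With probability $1-O(N^{-10})$ the following hold, with uniform errors.*

*(a) $\#\{a\in T:m_a(S)>t\}=Ke^{-t|S|}+o(K)$ for all $|S|\le20\ell$ and $t\le\theta$.*

*(b) $W(G)\le(2+o(1))r$. Every tree of excess at most $1$ has $|A|\sim\ell$ and $|U|\sim\ell'$.*

*(c) If two such trees are at distance at most $1$, their sets $A$ differ in $o(\ell)$ vertices and their sets $U$ in $o(\ell')$ vertices.*

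*The same is true after deleting one or two given vertices of $V$.*

*Proof.* Put $\theta_{D-1}=\theta$, $\theta_{k-1}=N\theta_k^2/2$ and $\ell_k=2^{k+1-D}r/\theta_k$. Then $N\theta_k=2z^{2^{D-1-k}}$, and (1) gives
$$
\ell_0=1,\quad\ell_k=N\theta_k\ell_{k-1},\quad\ell_{D-2}=\ell',\quad\ell_{D-1}=\ell,\quad\sum_{k=1}^{D-1}\ell_k\theta_k=2(r-\theta_0).
$$
Since $z\to\infty$, eventually $\ell_1=(2^{2-D}Nr)^{1/2}\ge N^{1/3}$ and $N/\ell_{k-1}\le(N\theta_k)^3$. Hence there are $e^{o(\ell_k)}$ sets of size at most $20\ell_{k-1}$, uniformly in $1\le k<D$.

Let $n(S,t)=\#\{j:m_j(S)\le t\}$. Apart from the vertices of $S$, this count is binomial. Chernoff's inequality and a union bound over sets, levels and a slowly refining grid of $t$ give
$$
\big|n(S,t)-Nt|S|\big|\le\omega\ell_k\qquad(|S|\le20\ell_{k-1},\ t\le2\theta_k).\tag{3}
$$
The same argument proves (a), since there are $e^{o(K)}$ sets of size at most $20\ell$.

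For the upper bound, let $S_0=\{o\}$. For $k<D$, let $S_k$ consist of the $\lceil\ell_k\rceil$ vertices with smallest $m_j(S_{k-1})$. By (3), attaching them costs $(1+o(1))\ell_k\theta_k/2$. Attach each remaining terminal to its nearest vertex in $S_{D-1}\setminus S_{D-2}$. These edges have not been examined, so by Chernoff's inequality they cost at most $r+o(r)$. Thus
$$
W(G)\le2r-\theta_0+o(r).\tag{4}
$$

Now take a tree of excess at most $1$. Let $L_k$ be its $k$th level, $n_k=|L_k|$, and $w_k$ the weight of the edges from $L_k$ to $L_{k-1}$. For $1\le k<D$ and $t=(1-3\omega)\theta_k$,
$$
\begin{aligned}
w_k&\ge tn_k-\sum_j\big(t-m_j(L_{k-1})\big)_+\\
&\ge(1-3\omega)(\theta_kn_k-\theta_{k-1}n_{k-1})-\omega\ell_k\theta_k .
\end{aligned}\tag{5}
$$
For the second inequality, split $L_{k-1}$ into at most $1+n_{k-1}/\ell_{k-1}$ blocks of size at most $\lceil\ell_{k-1}\rceil$ and integrate (3).

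Summing (5) over initial levels and using (4) gives $n_k\le3r/\theta_k$. Therefore $|U|=n_{D-2}+o(\ell')\le7\ell'$ and $|A|=n_{D-1}+o(\ell)\le4\ell$. Put $x=|A|/\ell$. By (a), $w_D\ge r(1-e^{-Mx})/x-o(r)$ for every fixed $M$. Together with (4) and (5), this yields
$$x+(1-e^{-Mx})/x\le2+o(1).$$
Since $M$ is arbitrary, $x\to1$.

It follows that (5) is tight up to $o(r)$. Write $m_j=m_j(L_{D-2})$. For $k=D-1$, the slack in the first inequality is at least
$$
\sum_{j\in L_{D-1}}(m_j-t)_++\sum_{j\notin L_{D-1}}(t-m_j)_+ ,
$$
so this sum is $o(\ell\theta)$. By (3), $A$ then differs from $\{j:m_j\le\theta\}$ in $o(\ell)$ vertices. Hence $N\theta n_{D-2}\sim\ell$, proving (b).

For (c), let the hub sets be $A$ and $\tilde A$. Reattaching the terminals of depth $D$ to their nearest hubs saves at most $1$ in either tree. Hence
$$\sum_{a\in T\setminus(A\cup\tilde A)}\big|\min(m_a(A),u)-\min(m_a(\tilde A),u)\big|\le3=o(Ku).$$
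So $\sum_{a\in T}\min(m_a(S),u)$ changes by $o(Ku)$ between $S=A$ and $S=A\cup\tilde A$. By (a), $|A\cup\tilde A|\sim\ell$. Finally,
$$n(L_{D-2}\cup\tilde L_{D-2},\theta)\le|A\cup\tilde A|+o(\ell),$$
and (3) gives the claim for $U$. Deleting two vertices affects none of these estimates. ∎

*Proof of (2).* An edge $f$ belongs to the optimum exactly when $c_f$ is below a threshold $\kappa_f$ determined by the other weights. For large $r$,
$$\tfrac18\theta^2\,\mathbb E\,\#\{f:\kappa_f\ge\theta/2\}\le\mathbb EW(G)\le3r.$$
Since $\mathbb EW(G')=\mathbb EW(G)$, the left side of (2) equals $\sum_f\mathbb E[(c_f-c'_f)\mathbf 1\{c'_f<\kappa'_f\}]$. Given $\kappa'_f$, only the slot containing it contributes, and it contributes at most $h^2/8$. The sum is thus at most $3rh^2/\theta^2=3\epsilon^2/r$. ∎

***Cavity fields.*** The cavity field of a vertex $a$ in a graph $F$ is
$$y_a(F)=W(F)-W(F-a).$$
Write $y_a^+$ for its positive part. If $a$ is a leaf of a tree with edge weight $c$, or is absent from it and $c=0$, then
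$$y_a\ge c-\text{excess}.\tag{6}$$
In particular $y_a\ge0$ outside $A(F)$.

Let $F^{f,t}$ be $F$ with $c_f$ replaced by $t$. We will often use the *resampling identity*
$$\mathbb E\,\Phi(F)=\mathbb E\int_0^1\Phi(F^{f,t})\,dt.$$
Let $W_f(F)$ be the least weight of a tree containing $f$, not counting $c_f$, and put $g_f=W(F)-W_f(F)\le c_f$. Then
$$
W(F^{f,t})=W(F)-(g_f-t)_+\qquad(t\le c_f).\tag{7}
$$

We next construct a typical hub. Choose $v$ uniformly in $V$ and let $H=G-v$. Choose $p$ uniformly in $U(H)$ and, independently, $t^\circ$ uniformly in $[0,\theta]$. Put
$$e=\{v,p\},\qquad G^t=G^{e,t},\qquad G^\circ=G^{t^\circ},\qquad\Gamma=W(H)-W_e(G).$$
So $\Gamma$ is the gain from joining $v$ to $p$ at no cost. Note that whp $c_e>3\theta$.

Call a vertex $j$ *anchored* if $G-j$ satisfies Lemma 1 and exactly one vertex $p(j)\in U(G-j)$ has $c_{jp(j)}\le2\theta$. Let $\mathcal O$ be the event that $H$ satisfies Lemma 1 and $c_{vj}>2\theta$ for all $j\in U(H)\setminus\{p\}$. It holds whp because $\theta\ell'\le1/r$. As $N\ell'=\ell/\theta$, the resampling identity gives, uniformly in $\Phi\ge0$,
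$$
\mathbb E\sum_{j\text{ anchored}}\Phi(G,j,p(j))=(1+o(1))\,\frac\ell\theta\,\mathbb E\Big[\mathbf 1_{\mathcal O}\int_0^{2\theta}\Phi(G^t,v,p)\,dt\Big].\tag{8}
$$

**Lemma 2.** *We have $\Gamma=(1+o_P(1))\theta$, and whp $e\in\tau(G^\circ)$. The graph $G^\circ$ contains a tree $\hat\tau$ of excess $o_P(\theta)$ such that $A(\hat\tau)\supset A(H)$ and whp $d(\hat\tau,\tau(H))\le5\theta$.*

*Proof.* In $\tau(H)$, each terminal $a\notin A(H)$ is a leaf with edge weight $m_a=m_a(A(H))$. Form $\hat\tau$ by adding $e$ and moving to $v$ all such leaves with $c_{va}<m_a$. The moves save
$$\gamma=\sum_a(m_a-c_{va})_+\le\Gamma.$$
Given $H$, the terms are independent. If $m_a$ is truncated at $Mu$, Lemma 1(a) gives mean $\theta\int_0^Mxe^{-x}dx+o(\theta)$ and variance $O(Mu\theta)$. Hence $\gamma\ge(1-o_P(1))\theta$.

If $t<\Gamma$, then $y_v(G^t)<0$, so $v\in A(G^t)$. Apply (8) to the indicator of being a hub. This gives $\mathbb E[\mathbf 1_{\mathcal O}\min(\Gamma,2\theta)]\le(1+o(1))\theta$. Both $\gamma$ and $\Gamma$ are therefore $(1+o_P(1))\theta$.

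Whp $v\notin A(G)$, and then every tree avoiding $e$ weighs at least $W(G)\ge W(H)$. Whp also $t^\circ<\Gamma$. In that case $e\in\tau(G^\circ)$, and $\hat\tau$ has excess $\Gamma-\gamma$.

Finally, the sum $\tilde\gamma$ of $c_{va}$ over the moved leaves has the same law as $\gamma$, by the symmetry $c\mapsto m_a-c$. Thus $d(\hat\tau,\tau(H))\le\theta+\gamma+2\tilde\gamma\le5\theta$ whp. ∎

Lemma 2 holds along every sequence with $r\to\infty$, and hence uniformly. We may therefore fix a function $\beta(r)\to0$, with $\beta(r)\ge2r^{-1/2}$, such that whp the excess of $\hat\tau$ is at most
$$\Lambda=\beta(r)\theta/2.$$
This is the function in Theorem 2. Note that $\sqrt r\,u\le\Lambda=o(\theta)$.

We use three definitions in a graph $F$.

- A vertex $j$ is *firm* if $y_j<-\Lambda$. Let $B(F)$ be the set of firm vertices. By (6), a firm vertex is a hub in every tree of excess at most $\Lambda$.
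- A terminal $a$ is *tame* if $m_a(A(F-a))\le\Lambda$, and *wild* otherwise.
- A pair $f=(a,j)$, with $a$ a terminal and $j\ne a$ firm, is *regular* if $g_f\le y_a^+$.

Suppose $a$ is tame and $y_a\ge0$. Attaching $a$ to its nearest hub in $\tau(F-a)$ gives a tree of excess at most $\Lambda$. Hence
$$
B(F)\subset A(F-a),\qquad y_a\le\min\{\Lambda,\ m_a(B(F))\}.\tag{9}
$$
If in addition $f=(a,j)$ is regular, then $g_f=y_a$ and the best tree containing $f$ is $\tau(F-a)+f$.

**Lemma 3.** *Let $F$ be $G$ or $H$.*

*(a) $|A(F)\setminus B(F)|=o_P(\ell)$.*

*(b) There are $o_P(K)$ wild terminals, and their values $y_a^+$ sum to $o_P(1)$.*

*(c) All but $o_P(K)$ terminals have $a\notin A(F)$ and $y_a=m_a(A(F))$.*

*(d) $\mathbb E\sum_{f\text{ irregular}}\min(g_f,\Lambda)=o(\ell)$.*

*(e) Uniformly in events $\mathcal E$,*
$$\mathbb P((G^\circ,v)\in\mathcal E)=\ell^{-1}\mathbb E\,\#\{j\in B(G):(G,j)\in\mathcal E\}+o(1).$$

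*Proof.* Since $y_v(G^\circ)\le t^\circ-\gamma$, whp $v$ is firm in $G^\circ$. Thus (8) gives the inequality "$\le$" in (e). In particular $\mathbb E|B(G)|\ge(1-o(1))\ell$. As $B\subset A$, Lemma 1(b) gives (a), and the same argument applies to $H$. Applying the inequality to the complement of $\mathcal E$ completes (e).

For (b), use $y_a\le m_a(A(F-a))$. Given $F-a$, the right side is a minimum of $|A(F-a)|$ independent uniforms. By Lemma 1, $a$ is wild with probability $o(1)$. The expected sum is at most $K(\Lambda+2u)e^{-\Lambda/(2u)}+o(1)$, which tends to zero.

For (c), a tame terminal outside $A(F)$ has $m_a(A(F))\le y_a\le m_a(B(F))$. By (a) and Lemma 1(a), the two bounds coincide for all but $o_P(K)$ terminals.

For (d), let $f=(a,j)$ be irregular and consider the best tree containing $f$. If $a$ were a leaf we would have $g_f\le y_a$, and if $j$ were a leaf we would have $g_f\le y_j<0$. So both are hubs, and $f$ joins a vertex to a parent in $U$. This tree is optimal in $F^{f,t}$ for $t<g_f$. By the resampling identity, the expectation in (d) is at most $2\,\mathbb E\,n(U(F),\Lambda)$. By (3) this is $o(\ell)$. ∎

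Part (e) says that $v$ is a typical firm hub of $G^\circ$. In particular, whatever holds whp for $G$ holds whp for $G^\circ$.

***Consequences of stability.*** Suppose that Theorem 2 is false. Then there is a sequence of parameters with $\eta\to0$, $r\to\infty$ and $\epsilon\le\eta$ such that, writing $\delta=\eta\epsilon\ge\theta$, whp:

- **(H1)** every tree of $G$ with excess at most $2\Lambda$ is within distance $\delta$ of $\tau(G)$;
- **(H2)** $d(\tau(G),\tau(G'))\le\eta$.

We assume these for the rest of the proof. Call a graph *rigid* if all its trees of excess at most $\Lambda$ are within $2\delta$ of its optimum. Primes denote objects built from $G'$ with the same $v$, $p$ and $t^\circ$.

**Lemma 4.** *(a) Whp $A(G)=A(H)$ and $U(G)=U(H)$.*

*(b) Whp $G$, $G^\circ$ and $H$ are rigid, and $\tau(G)$ and $\tau(G^\circ)$ are within $6\delta$ of $\tau(H)$.*

*(c) The sets $A(H)$, $A(H')$ and $A(G^\circ)$ differ in $o_P(\ell)$ vertices. The laws of $(G,v,p)$ and $(G',v,p)$ differ by $o(1)$ in total variation.*

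*(d) All but $o_P(K)$ terminals have $y_a(G)=y_a(G')=m_a(A(G))$, and likewise for $H,H'$. Whp $y_v(G)=y_v(G')\in[0,\Lambda]$.*

*Proof.* Whp $v\notin A(G)$. If $v\notin T$, it is then absent from $\tau(G)$. If $v\in T$, by Lemma 3(c) it is whp a leaf of depth $D$ whose edge weighs exactly $y_v$. In both cases removing $v$ leaves $\tau(H)$. This proves (a).

Rigidity of $G$ and $G^\circ$ follows from (H1). If $H$ is not rigid, choose a violating tree as a function of $H$. By Lemma 1(b), whp $v$ can be attached to this tree and to $\tau(H)$ at cost at most $\Lambda$. Do so if $v\in T$. Since whp $y_v(G)\ge0$, we obtain two trees of $G$ with excess at most $2\Lambda$ and distance greater than $2\delta$. This violates (H1), so $H$ is rigid whp. The distance bounds follow from the preceding paragraph and from (H1) applied to $\hat\tau$ in $G^\circ$.

For (c), apply Lemma 1(c) to $\hat\tau,\tau(G^\circ)$ and to $\tau(G),\tau(G')$. The latter pair qualifies by (2) and (H2). With (a) in both copies, this gives the claim about hubs and also $|U(H)\triangle U(H')|=o_P(\ell')$. So $p$ can be coupled to agree whp with a uniform vertex of $U(H')$.

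Part (d) follows from (c), Lemma 3(c) and Lemma 1(a), because weights below $\theta/2$ are the same in both copies. ∎

By (c), our estimates for $(G,v,p)$ also hold for $(G',v,p)$. The next lemma turns stability of the trees into stability of the fields, at a resolution finer than $h$. For two graphs $F_1,F_2$ put
$$
Y_a=\max_iy_a^+(F_i),\qquad\Delta(F_1,F_2)=\sum_{a\in T\setminus\{v\}}Y_a\min\Big(1,\frac{|y_a^+(F_1)-y_a^+(F_2)|}h\Big).
$$

**Lemma 5.** $\ \sup_{t^\circ\le t\le3\theta}\Delta(H,G^t)=o_P(1)$.

*Proof.* The field $y_a(G^t)$ is a difference of two functions of the form $\min(C_1,C_2+t)$, so it is monotone in $t$. It therefore suffices to treat $\Delta(H,G)$ and $\Delta(H,G^\circ)$.

For the first, weight the pairs $(G,v)$ by the measure $\mu=N^{-1}\mathbb E\sum_{v\in V}$. For the second, Lemma 3(e) lets us work with $\Delta(G-v,G)$ under $\mu=\ell^{-1}\mathbb E\sum_{v\in B(G)}$. In both cases, outside a set of $\mu$-measure $o(1)$, the following event $\mathcal G$ holds: $G$ and $G-v$ are rigid, their optima are within $6\delta$, and $J=B(G)\cap B(G-v)$ has at least $\ell/2$ elements.

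Fix a terminal $a$ with $Y_a>0$, and name the two graphs $F_1,F_2$ so that $Y_a=y_a(F_1)$. Call $j\in J$ *obstructed* if, in one of the graphs, $f=(a,j)$ is irregular with $g_f>Y_a/2$. Discard $a$ if it is wild in $F_1$ or has at least $\ell/4$ obstructed vertices. A tame $a$ has $Y_a\le\Lambda$. So by Lemma 3(b,d), the discarded values $Y_a$ sum to $o_P(1)$.

Take a remaining $a$, an unobstructed $j$, the edge $f=\{a,j\}$, and
$$\max\{y_a^+(F_2),Y_a/2\}<t<Y_a.$$
By (9), $t<c_f$. Lower $c_f$ to $t$ in both graphs. By (7), their optima become $\tau(F_1-a)+f$ and $\tau(F_2)$, and only the first contains $f$. By rigidity of $F_1$, these trees are within $2\Lambda+2\delta+6\delta\le9\delta$ of each other. If $v$ was firm in $G$, it is still a hub of the optimum of $G^{f,t}$, by (9).

The integral of $t\,dt$ over the interval is at least $Y_a|y_a^+(F_1)-y_a^+(F_2)|/4$. On the other hand, when two trees are within $9\delta$, the edges of weight at most $\Lambda$ in their symmetric difference weigh at most $9\delta$ in total. Sum over $a$ and $j$ and apply the resampling identity to each $f$. Since $\mathbb E|A(G)|\sim\ell$, both choices of $\mu$ give
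$$
\frac\ell{16}\,\mu\Big[\mathbf 1_{\mathcal G}\sum_{a\text{ remaining}}Y_a\,|y_a^+(F_1)-y_a^+(F_2)|\Big]\le(18+o(1))\delta .
$$
The remaining terminals thus contribute $O_P(\delta u/h)=O_P(\eta)$ to $\Delta$. ∎

***The distributional recursion and its instability.*** We now measure how much the fields of the two copies disagree. Put
$$q=10^{-4},\qquad\phi(x)=1-e^{-x^2/2},\qquad\psi=(\phi-q/10)_+.$$
For a pair of graphs with fields $y,y'$, define, for $0\le s\le1/h$,
$$
b_a=(\min(y_a,y'_a)-h)_+,\qquad x_a=y_a^+-y_a'^+,\qquad Q(s)=\sum_{a\text{ terminal}}b_a\psi(sx_a).
$$
The function $Q$ is continuous and nondecreasing, and $Q(0)=0$. The size of the disagreement is unknown and may depend on the instance, so we let each instance choose its own scale:
$$
\sigma=\max\{s:Q_{H,H'}(s)\le q\},\qquad\bar\sigma(G,G')=\max\{s:Q_{G,G'}(s)\le1.1\,q\}.
$$

For $y,\tilde y\ge0$ we have
$$|(y-h)_+-(\tilde y-h)_+|\le\max(y,\tilde y)\min(1,|y-\tilde y|/h).$$
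Also $\psi$ is $1$-Lipschitz with values in $[0,1]$. Hence $Q_{G^t,G'^{t'}}$ and $Q_{H,H'}$ differ, uniformly in $s$, by at most $2\Delta(H,G^t)+2\Delta(H',G'^{t'})+y_v^+(G^t)$. Lemmas 4 and 5 show that whp
$$
\bar\sigma(G^t,G'^{t'})\ge\sigma\qquad\text{for all }t,t'\in[t^\circ,3\theta].\tag{10}
$$

Unless stated otherwise, $b_a$ and $x_a$ now refer to $(H,H')$. Put $Z=\Gamma-\Gamma'$. Call a terminal $a\ne p$ with $0<b_a\le\Lambda$ *responsive* if the following hold in $G^\circ$, and their primed versions hold in $G'^\circ$:

- $e$ is in the optimum and $v$ is firm;
- $a$ is tame and $(a,v)$ is regular;
- $|y_a(G^\circ)-y_a(H)|\le\omega h$.

The first condition holds whp. Lemma 5 shows that the terminals violating the third have $\sum b_a=o_P(1)$. The others have $b_a<y_a(G^\circ)$, so Lemma 3(b,d,e) gives the same bound for those violating the second. Terminals with $b_a>\Lambda$ are wild in $H$. Altogether,
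$$
\sum_{a\text{ not responsive}}b_a=o_P(1).\tag{11}
$$

Let $a$ be responsive, and lower $c_{va}$ and $c'_{va}$ to a common value $c<b_a$. By (7) and regularity, $a$ becomes a leaf attached to $v$, with field $c$, in both $G^\circ$ and $G'^\circ$. The two optimal weights drop by $y_a(G^\circ)-c$ and $y_a(G'^\circ)-c$. Provided that $e$ remains in both optima, $Z$ therefore changes by $x_a$, up to an error of at most $2\omega h$.

The next lemma is the first half of the recursion, in which the disagreement passes from terminals to a hub. Let $X$ be the difference of two independent uniforms on $[0,h]$, independent of everything else.

**Lemma 6.** $\ \mathbb E\,\phi(\sigma(X-Z))\ge0.9\,q-o(1)$.

*Proof.* With $\xi$ a standard Gaussian, $\phi(x)=\mathbb E_\xi(1-\cos\xi x)$. Suppose first that $\sigma=1/h$. The characteristic function of $X$ is nonnegative, so $\mathbb E_X\phi(\sigma(X-Z))\ge\mathbb E\phi(X/h)>q$.

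Now condition on $v,H,H',p$ with $\sigma<1/h$, so that $Q_{H,H'}(\sigma)=q$. Put $\pi_a=b_a\psi(\sigma x_a)/\phi(\sigma x_a)$. Set $\pi_a=0$ if the numerator vanishes, if $b_a>\Lambda$, or if $a=p$. Then
$$
\pi_a\le\min(b_a,\Lambda),\qquad q-o_P(1)\le\sum_a\pi_a\phi(\sigma x_a)\le q,\qquad\sum_a\pi_a\le10 .
$$

Generate the edges at $v$ as follows. First draw each pair $(c_{va},c'_{va})$ conditioned on $c_{va}\ge\pi_a$, and let $Z_0$ be the resulting value of $Z$. Next draw a set $I$ containing each $a$ independently with probability $\pi_a$. For each $a\in I$, in a fixed order, lower both weights to a common uniform value in $[0,\pi_a]$. As $\pi_a<\theta/2$, the final pair of graphs has the correct law.

The process passes through a given set $I_0$ of lowered edges with probability at most
$$\prod_{a\in I_0}\pi_a\le e^{20}\,\mathbb P(I=I_0).$$
So the probability that some terminal is not responsive when its turn comes is at most $e^{20}\,\mathbb E\sum_{a\text{ not responsive}}\pi_a$. This tends to zero by (11) and bounded convergence. Whp $e$ also lies in both final optima. Consequently
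$$Z=Z_0+\sum_{a\in I}x_a+o_P(h),$$
with $I$ conditionally independent of $Z_0$. The error is negligible because $\sigma\le1/h$.

Let $R(\xi)=\sum_a\pi_a(1-\cos\xi\sigma x_a)$. Since $|1-\pi+\pi e^{i\vartheta}|^2=1-2\pi(1-\pi)(1-\cos\vartheta)$ for $0\le\pi\le1$,
$$
\Big|\mathbb E_I\exp\Big(i\xi\sigma\sum_{a\in I}x_a\Big)\Big|\le e^{-(1-\Lambda)R(\xi)}.
$$
Adding the independent variable $Z_0-X$ cannot increase this modulus. So the conditional expectation we seek is at least $\mathbb E_\xi[R-R^2/2]-o_P(1)$.

Here $\mathbb E_\xi R=q-o_P(1)$. The inequality $1-\cos\xi x\le6(1+\xi^2)\phi(x)$ gives $\mathbb E_\xi R^2/2\le108q^2<0.1q$. ∎

For the second half of the recursion, we bring $e$ close to its threshold. Put
$$\kappa=W(G)-W_e(G)=\Gamma+y_v(G).$$
By Lemmas 2 and 4, $\kappa$ and $\kappa'$ are $(1+o_P(1))\theta$, and whp $\kappa-\kappa'=Z$. By (7), whp $\tau(G^t)$ equals $\tau(G^\circ)$ for $t<\kappa$ and $\tau(G)$ for $\kappa<t\le3\theta$.

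Identity (8) extends to functions of both copies. One replaces $G^t$ by $(G^t,G'^{t'})$ and $dt$ by the law $\nu(dt,dt')$ of $(c_e,c_e')$, restricted to $t\le2\theta$.

**Lemma 7.** $\ Z=o_P(u)$.

*Proof.* Let $t$ lie between $\kappa$ and $\kappa'$, more than $h$ from each, and let $|t'-t|\le h$. Then $e$ belongs to exactly one of $\tau(G^t)$ and $\tau(G'^{t'})$. By Lemma 4(b) and (H2), these trees are whp within distance $C\eta$, for an absolute constant $C$.

Two trees that close differ in at most $2C\eta/\theta$ edges of weight at least $\theta/2$. Apply (8) to the indicator that the optima are that close and that $\{j,p(j)\}$ is such an edge. On an event $\mathcal G$ of probability $1-o(1)$, we get
$$(\ell/\theta)\,\mathbb E[\mathbf 1_{\mathcal G}(|Z|-2h)_+]=O(\eta/\theta).$$
Since $\eta\to0$ and $h=o(u)$, the lemma follows. ∎

*Proof of Theorem 2.* Write $m_a=m_a(A(H))$, and let $\mathcal C$ be the set of terminals of $H$ with $c_{va}<m_a\le10u$. By Lemma 1(a) and Chebyshev's inequality given $H$, whp $|\mathcal C|=O(r)$, and
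$$
\sum_{a\in\mathcal C}\frac{m_a^2-c_{va}^2}2=\Big(\frac13\int_0^{10}x^3e^{-x}dx+o_P(1)\Big)Ku^3 .\tag{12}
$$
The constant exceeds $1.9$. Without the cutoff at $10$ it would be $2$, the multiplier announced in the introduction.

We claim that all but $o_P(r)$ terminals $a\in\mathcal C$ have the following two properties.

1. $y_a(G)=y_a(G')=m_a$.
2. In both $G^\circ$ and $G'^\circ$, $a$ is a leaf of the optimum attached to $v$, and its field is $c_{va}$.

For property 1, use Lemma 4(a,d), which leaves a set of $o_P(K)$ exceptional terminals determined by $(G,G')$. The number of edges of weight at most $10u$ at a vertex has second moment $O((Nu)^2)$. By Cauchy–Schwarz, the exceptional terminals meet $o_P(KNu)$ such edges. The uniform vertex $v$ is therefore joined in this way to $o_P(r)$ of them.

For property 2, Lemma 4(d) gives $b_a=(m_a-h)_+$ for all but $o_P(K)$ terminals. The edges at $v$ are independent of $(H,H')$, so all but $o_P(r)$ members of $\mathcal C$ have $c_{va}<b_a$. Lowering the edge of a responsive terminal below $b_a$ produces property 2. By the resampling identity, the expected number of remaining failures is at most
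$$\mathbb E\sum_{a\text{ not responsive}}\min(b_a,10u).$$
This is $o(r)$ by (11) and bounded convergence. The claim follows.

Take a terminal with both properties, and let $\lambda=\kappa-t$ satisfy $0<\lambda<m_a-c_{va}$. Then $W(G^t)=W(G)-\lambda$, and $a$ is a leaf attached to $v$ in $\tau(G^t)=\tau(G^\circ)$. By property 2,
$$W_e(G-a)+t^\circ\ge W(G^\circ-a)=W_e(G)+t^\circ-c_{va}.$$
It follows that
$$W_e(G-a)+t\ge W(G)-\lambda-c_{va}>W(G)-m_a=W(G-a).$$
Thus the edge $e$ is dropped when $a$ is deleted, and
$$y_a(G^t)=m_a-\kappa+t.$$
The same calculation applies in the primed copy. When $t$ and $t'$ are both in range,
$$
y_a(G^t)-y_a(G'^{t'})=t-t'-Z.\tag{13}
$$
So the disagreement at the hub is passed to the terminal without loss.

Now integrate the term of $a$ in $Q_{G^t,G'^{t'}}(\bar\sigma)$ against $\nu$. Keep only the whole slots on which $|Z|<\lambda<m_a-c_{va}-|Z|$, so that (13) applies. These slots lie within $10u$ of $\kappa$, and hence whp inside $[t^\circ,2\theta]$. By (10) we may replace $\bar\sigma$ by $\sigma$.

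On each slot, $t-t'$ has the law of $X$, and the coefficient $b_a$ of the pair $(G^t,G'^{t'})$ is at least $m_a-\lambda-|Z|-2h$. The integral is therefore at least
$$
\Big(\frac{m_a^2-c_{va}^2}2-O\big(u(|Z|+h)\big)\Big)\,\mathbb E_X\psi(\sigma(X-Z)).
$$
By Lemma 7, the error terms sum over $\mathcal C$ to $o_P(ru^2)=o_P(Ku^3)$. The $o_P(r)$ omitted terminals also cost $o_P(Ku^3)$.

Finally, apply the two-copy form of (8). Let $\Phi$ be the sum of the terms of $Q_{G,G'}(\bar\sigma)$ over the leaves attached to $j$ in $\tau(G)$. Each terminal is counted at most once on the left. Using (12), the identity $(\ell/\theta)Ku^3=1$, and Lemma 6, we obtain
$$
\begin{aligned}
1.1\,q\ \ge\ \mathbb E\,Q_{G,G'}(\bar\sigma)&\ge1.9\,\mathbb E\,\psi(\sigma(X-Z))-o(1)\\
&\ge1.9\,(0.9-0.1)\,q-o(1)=1.52\,q-o(1).
\end{aligned}
$$
This contradiction shows that (H1) and (H2) cannot both hold. ∎

We close with the relation to the numerical results of [1] and the limits of what has been proved. At fixed $D$ the instability appears at excess of order $1/r$, against a total weight of order $r$. It is therefore compatible with the agreement between cavity and rigorous values found in [1], and with the optimality of the greedy tree to leading order [3]. We have not shown that the cavity value is wrong at order $1/r$. The proof also does not decide which alternative of Theorem 2 occurs. It gives a probability bounded away from zero rather than tending to one, and the distance $\delta$ in Theorem 1(a) may depend on the subsequence.
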